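# Sharp Stage Bounds for Active Learning with Leaf Averages Under Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A purely random tree predicts by averaging the labels in each leaf, so an active learner can repair the damage done by an outlier only by buying more labels, which may contain new outliers. We determine how much repair is possible in $B$ stages. For Lipschitz regression with a bounded design density and noise of tail index $\alpha\in(1,2)$, we find the exact worst-case rate in probability for every fixed $B$. Each additional stage improves the exponent. For leaf averages to reach the minimax rate over all estimators, $(1+o(1))\log\log n/\log\frac{2\alpha}{2-\alpha}$ stages are necessary and sufficient. The lower bounds hold for every axis-aligned tree fixed before labelling, and Mondrian Trees attain them. Under finite variance, with $K$ leaves of equal mass and $n\gtrsim K\log K$ labels, two stages give estimation error $O(K/n)$ with failure probability $K^{-2}$ up to logarithms. No number of stages improves this power of $K$.

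## 1 Introduction

This paper asks how far label querying can improve a purely random regression tree. Goetz, Tewari and Zimmerman [9] derived the best passive allocation of labels to leaves, which they call the oracle, and approximated it with a two stage algorithm. Their minimax result assumes finite variance, and their high probability guarantee assumes normal labels. They suggest that reusing first stage labels may help when kurtosis is large, and they leave open the analysis of a number of stages that grows with the budget.

We show that the tails of the noise and the number of stages are tied together. An outlier inflates the sample variance of its leaf, so the next stage can find that leaf and dilute the outlier. Outliers in the last stage cannot be diluted. The last stage must therefore be concentrated on very few leaves, and the earlier stages must narrow down to those leaves gradually.

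Our argument has two parts. First we prove a lower bound for every $B$-stage algorithm (Theorem 4.2) and one for arbitrarily many stages (Theorem 4.3). We also show that the two stage algorithm of [9] obeys the one stage lower bound (Proposition 4.4). Second we give an algorithm which uses the labels only through leaf sample variances and matches the $B$-stage bound (Theorem 5.1 and Corollary 5.2). We then optimize over the tree to obtain the rates in the abstract (Theorems 6.1 and 6.2).

All results concern worst-case orders of quantiles of the loss. We do not study the expected loss, which can be infinite for such noise, or the heteroskedastic constants optimized in [9].

## 2 Setting and background

We use the model of [9], $Y=f(X)+\sigma(X)\epsilon$, where $X\in[0,1]^d$ has a known distribution $p_X$. The pool is unlimited and each query receives a fresh independent copy of $\epsilon$. For $\alpha\in(1,2]$, let $\mathcal P_\alpha$ be the set of models with $|f|\le1$, $0\le\sigma\le1$, $E\epsilon=0$ and

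$$E\min(\epsilon^2,t^2)\le t^{2-\alpha}\qquad\text{for all }t>0. \tag{1}$$

For $\alpha=2$ this says $\operatorname{Var}(\epsilon)\le1$. For $\alpha<2$ it is implied by $E|\epsilon|^\alpha\le1$, and it also allows tails of order $t^{-\alpha}$. We write $\mathcal P_\alpha^{\rm Lip}$ for the models in which $f$ is also 1-Lipschitz.

A tree is a finite partition into leaves $I_k$ of mass $p_k$, fixed before any label is seen. A *$B$-stage algorithm* queries $B$ batches, with at most $n$ labels in total. The size and locations of a batch may depend on earlier labels and on independent randomness. The prediction $\hat f$ on $I_k$ is the average $\hat\beta_k$ of **all** labels in that leaf, or $0$ if there are none. Let $\tilde f$ equal $\tilde\beta_k=E[Y\mid X\in I_k]$ on $I_k$. In $L_2(p_X)$,

$$\|\hat f-f\|^2=\|\tilde f-f\|^2+L,\qquad L=\sum_kp_k(\hat\beta_k-\tilde\beta_k)^2 .$$

Only $L$ depends on the querying, and its expectation is the risk variance term of [9]. For a fixed tree define

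$$Q_B(\delta)=\inf\Big\{R:\ \text{some $B$-stage algorithm has }\sup_{\mathcal P_\alpha}P(L>R)\le\delta\Big\}.$$

We write $Q_\infty(\delta)$ when the number of stages is unrestricted. Throughout, $0<\delta\le1/4$.

For a tree with $K$ leaves our bounds involve

$$\theta=\frac1\alpha-\frac12,\qquad \Lambda=K^{2\theta}\delta^{-2/\alpha},\qquad \gamma_B=\frac{\theta^{B-1}(1-\theta)}{1-\theta^B},\qquad s_j=\frac{\theta^{B-1-j}-\theta^{B-1}}{1-\theta^B},$$

with $0^0=1$ and $0\le j\le B-1$. Note that $0\le\theta<1/2$, that $\gamma_1=1$, and that $\gamma_B$ decreases to $0$. Direct calculation gives

$$0=s_0\le\dots\le s_{B-1}\le1,\qquad \theta s_j-s_{j-1}=\gamma_B=1-s_{B-1}. \tag{2}$$

The constants $c\in(0,1)$ and $C$ may change between appearances. They depend only on $\alpha$, and in Section 6 also on $d$.

## 3 Related work on adaptive allocation and heavy tails

The oracle of [9] is a form of Neyman allocation. Work on learning such allocations [1, 2, 11, 16] aims to approach the best fixed allocation under finite variance or stronger assumptions. In our setting that benchmark can be beaten by a power of the number of leaves.

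The closest earlier idea is due to Martinsek [12]. He studied why a variance-driven stopping rule for a single mean can beat the best fixed sample size, and connected this second order gain to the handling of outliers. Shin, Ramdas and Rinaldo [15] bound the risk of sample means under general adaptive sampling. Neither work treats a limited number of stages shared among many means.

Under passive sampling the poor deviations of the sample mean are well understood [5]. The usual remedy is to change the estimator [4, 6], as Ben-Hamou and Guyader [3] do for partitioning estimates. Xu, Ghosh and Tan [17] attribute the loss in their heavy-tailed rates for data-dependent trees to leaf averaging, and suggest robust leaves. We keep leaf averaging and change only the queries.

Some of our tools are borrowed. Discarding a fraction of the candidates in each round resembles sequential halving [10], and doubly exponential schedules are familiar from batched bandits [8, 14]. The rare-atom distributions in our lower bounds follow [5, 6], and the hypercube argument is standard [7]. To our knowledge the exponents $\gamma_B$, the stage lower bound and the $K^{-2}$ confidence limit are new.

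## 4 Lower bounds for label querying

### 4.1 A limited number of stages

Here is the informal reason for the exponent $\gamma_B$. Suppose a fraction $\pi$ of the leaves needs repair. A typical such leaf can receive about $b=n/(K\pi)$ labels, and these labels create an error of size $u$ with probability about $b^{1-\alpha}u^{-\alpha}$. So for any $\pi'<\pi$, a fraction $\pi'$ of the leaves is damaged again, at a total cost of

$$(K/n)^{1-2\theta}\,\pi^2(\pi')^{-2\theta}.$$

The identities (2) equalize these costs over the stages. The next lemma shows that no algorithm escapes this pattern.

For $\alpha<2$, *Pareto noise* means symmetric noise with $P(|\epsilon|\ge t)=\min(1,c_0t^{-\alpha})$, where $c_0=(2-\alpha)/2$. It satisfies (1). Let $\eta_k$ be the absolute value of the average of the noise variables in leaf $k$, with $\eta_k=1/2$ if the leaf is empty.

**Lemma 4.1.** *Let $\alpha<2$ and let the noise be Pareto. There is $c_1=c_1(\alpha)\in(0,1)$ with the following property. Let $K\ge1$ be a real number with $\sqrt\Lambda\le c_1^BK$. Let $\mathcal S$ be a set of leaves of total mass at least $1/2$, each with $0<p_k\le1/K$. Then every $B$-stage algorithm has*

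$$P\Big(\sum_{k\in\mathcal S}p_k\eta_k^2\ge c_1^B\min\big\{1,(K/n)^{1-2\theta}\Lambda^{\gamma_B}\big\}\Big)>\delta .$$

**Theorem 4.2.** *Let $\alpha\in(1,2]$ and let the tree have $K\le n$ leaves of equal mass. If $\sqrt\Lambda\le c^BK$, then*

$$Q_B(\delta)\ge c^B\min\big\{1,(K/n)^{1-2\theta}\Lambda^{\gamma_B}\big\}.$$

**Remark.** When $\alpha<2$ or $B=1$, the proof uses the same model against all algorithms. The bound then also covers algorithms that know $p_{X,Y}$.

### 4.2 Arbitrarily many stages

Even a fully sequential algorithm must see enough labels to learn the leaf means, and one of these may be too large to dilute with the entire budget.

**Theorem 4.3.** *Let $\alpha\in(1,2]$ and let the tree have $K$ leaves of equal mass, with $4\le K\le n$. Then*

$$Q_\infty(\delta)\ge c\min\Big\{1,\frac{K+\sqrt\Lambda}{n}\Big\}^{1-2\theta}.$$

### 4.3 The oracle estimating algorithm

For leaves of equal mass, Algorithm 2 of [9] computes the targets $\hat n_k=n\hat\sigma_k/\sum_l\hat\sigma_l$ from Stage 1 sample standard deviations. We consider the version which spreads $n/2$ labels equally in Stage 1 and spends the other $n/2$ in Stage 2. Any rounding is allowed that leaves at most $\max\{n/(2K),\hat n_k\}+1$ labels in leaf $k$.

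**Proposition 4.4.** *Let the tree have $K$ leaves of equal mass, let $n/(2K)\ge2$ be an integer, and let $\delta\le1/48$. For some model in $\mathcal P_\alpha$, this algorithm has*

$$P\big(L\ge c(K/n)^{1-2\theta}\Lambda\big)>\delta.$$

This is the bound for a single stage. The second stage is spread over too many leaves to improve on it.

## 5 A matching active learning algorithm

Our algorithm repeatedly keeps the leaves with the largest estimated standard errors. Let $K$ be the number of leaves and put $q_k=(p_k+1/K)/2$.

---

**Algorithm A:** Successive dilution

**Input:** The tree, a budget $n$, and a schedule $1=\pi_0,\pi_1,\dots,\pi_{B-1}>0$ with $\pi_j\le\pi_{j-1}/2$.

Let $A_1$ contain every leaf. For $j=1,\dots,B$:

1. For each $k\in A_j$, query independent points from $p_X(\cdot\mid I_k)$ until the leaf holds $N_{k,j}=\lfloor2^{-j}nq_k/\pi_{j-1}\rfloor$ labels.
2. If $j<B$, sort $A_j$ in decreasing order of
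$$Z_{k,j}=\frac1{N_{k,j}}\Big(\sum_{X_i\in I_k}(Y_i-\hat\beta_k)^2\Big)^{1/2}.$$
Let $A_{j+1}$ be the longest initial segment with $\sum q_k\le\pi_j$.

**Output:** All labelled points.

---

Stage $j$ uses at most $2^{-j}n$ labels, so the budget is always respected, although part of it may go unused.

**Theorem 5.1.** *Let $\ell=\log(8B^2K/\delta)$. Suppose $n\ge8K\ell$ and $\pi_{B-1}\ge\ell^3\max_kq_k$. For every model in $\mathcal P_\alpha$, with probability at least $1-\delta$ Algorithm A has*

$$L\le C\Big(\frac Kn\Big)^{1-2\theta}\Big[\sum_{j=1}^{B-1}8^j\pi_{j-1}^2\pi_j^{-2\theta}+8^B\pi_{B-1}^2\Lambda\Big]. \tag{3}$$

**Corollary 5.2.** *Let the tree have $K$ leaves of equal mass, with $n\ge8K\ell$ and $\ell^3\sqrt\Lambda\le c^BK$. Then*

$$c^B\le\frac{Q_B(\delta)}{\min\{1,(K/n)^{1-2\theta}\Lambda^{\gamma_B}\}}\le C^B.$$

**The finite variance case.** In the setting of [9] we have $\alpha=2$, $\Lambda=1/\delta$ and $\gamma_2=0$. Take $K\ge4$ equal leaves, $n\ge CK\log K$ and $C\log^6K/K^2\le\delta\le1/4$. Then

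$$Q_1(\delta)\asymp\min\Big\{1,\frac K{n\delta}\Big\},\qquad Q_2(\delta)\asymp Q_\infty(\delta)\asymp\frac Kn .$$

Thus Markov's inequality is sharp for passive algorithms, including the oracle, and one well placed extra stage removes the factor $1/\delta$. By Theorem 4.3, when $n/K\to\infty$ no algorithm keeps the order $K/n$ once $\delta=o(K^{-2})$.

## 6 Rates using Mondrian Trees

We now let the tree grow with $n$. Fix $\alpha\in(1,2)$ and define

$$r_B=\frac{2(1-2\theta)}{2+d(1-2\theta+2\theta\gamma_B)},\qquad r_\infty=\lim_{B\to\infty}r_B=\frac2{d+\alpha/(\alpha-1)}.$$

These exponents strictly increase with $B$. For example, $d=1$ and $\alpha=4/3$ give $r_1=1/3$, $r_2=5/13$, $r_3=21/53$ and $r_\infty=2/5$.

**Theorem 6.1.** *Let $p_X$ be uniform and let $n$ be sufficiently large in terms of $\alpha$ and $d$.*

*(a) Take $f(x)=\frac12+\frac1{2d}\sum_ix_i$, $\sigma\equiv1$ and Pareto noise. For every $B\le\sqrt{\log n}$, every tree whose leaves are axis-aligned boxes, and every $B$-stage algorithm,*

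$$P\big(\|\hat f-f\|^2\ge c^Bn^{-r_B}\big)>1/4.$$

*(b) For every querying algorithm and every estimator $\hat f$, tree based or not, some model in $\mathcal P_\alpha^{\rm Lip}$ has $P(\|\hat f-f\|^2\ge cn^{-r_\infty})>1/4$.*

Part (a) extends to purely random trees by conditioning on the tree.

**Theorem 6.2.** *Let $p_X$ have a bounded density. Run Algorithm A on a Mondrian Tree with lifetime $\lambda$, and let $K$ be its number of leaves. The following hold uniformly over $\mathcal P_\alpha^{\rm Lip}$.*

*(a) For fixed $B$, take $\lambda=n^{r_B/2}$ and $\pi_j=2^{-j}K^{-\theta s_j}$. Then $\|\hat f-f\|^2=O_P(n^{-r_B})$.*

*(b) For fixed $\rho\in(\theta,1/2]$, take*

$$\lambda=n^{r_\infty/2},\qquad B=\Big\lfloor\frac{\log\log_2K}{\log(1/\rho)}\Big\rfloor,\qquad \pi_j=K^{-\rho^{B-j}}\quad(1\le j<B).$$

*Then $\|\hat f-f\|^2=O_P(n^{-r_\infty})$.*

Here the algorithm queries nothing if $K>n/8$, or if $B<2$ in part (b). These events have vanishing probability. The schedule with $\rho=1/2$ works for every $\alpha$, so in that case only the lifetime depends on $\alpha$.

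**Corollary 6.3.** *Let $p_X$ be uniform and $\varepsilon>0$. Leaf averages on axis-aligned purely random trees can attain $O_P(n^{-r_\infty})$ over $\mathcal P_\alpha^{\rm Lip}$ with at most $(1+\varepsilon)\log\log n/\log\frac{2\alpha}{2-\alpha}$ stages. They cannot do so if $1+\varepsilon$ is replaced by $1-\varepsilon$.*

## 7 Conclusion and further directions

Active querying can give ordinary leaf averages the rate in probability that otherwise calls for a robust estimator. For tail index $\alpha\in(1,2)$ this takes order $\log\log n$ stages, and every fixed number of stages loses a power of $n$. Querying does not replace robust estimation at all confidence levels, as Theorem 4.3 shows.

Several questions remain. One is to remove the logarithms at the boundary $\Lambda\approx K^2$. Another is to combine dilution with the heteroskedastic constant of [9]. A third is to treat forests, where a single label must dilute outliers in many trees at once.

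## 8 Appendix

Throughout, $m=n/K$. We use four elementary facts.

**(F1)** For independent symmetric copies $\epsilon_1,\dots,\epsilon_b$, any real $x$ and any $t>0$,

$$P\Big(\Big|x+\sum_i\epsilon_i\Big|\ge t\Big)\ge\tfrac12P\big(\max_i|\epsilon_i|\ge t\big)\ge\tfrac14\min\{1,bP(|\epsilon|\ge t)\}.$$

The first inequality follows by conditioning on everything except the sign of a largest term.

**(F2)** A sum of independent variables in $[0,1/K]$ with mean at least $2\mu$ is below $\mu$ with probability at most $e^{-K\mu/4}$. This is Chernoff's bound.

**(F3)** Let $W_i\in[0,w]$ be adapted, with conditional means whose sum is surely at most $\mu$. Then $P(\sum W_i>2\mu+wx)\le e^{-x}$. Indeed $e^u\le1+2u$ on $[0,1]$, so $\exp\big(\sum(W_i-2E[W_i\mid\text{past}])/w\big)$ is a supermartingale.

**(F4)** If the probabilities of independent events sum to at least $4\delta$, where $\delta\le1/4$, then one of them occurs with probability at least $1-e^{-4\delta}\ge2\delta$.

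### 8.1 Proof of Lemma 4.1

Let $\kappa=c_0/512$ and $c_1=\kappa^7$. In this proof set

$$\pi_i=\Lambda^{-s_i/2}\ \ (0\le i<B),\qquad \pi_B=\frac{2\delta}{\kappa^{B+1}K},$$

$$u_0=\tfrac12,\qquad u_i=m^{1/\alpha-1}\pi_{i-1}\pi_i^{-1/\alpha}\ \ (1\le i\le B).$$

Since $K\pi_{B-1}\ge K/\sqrt\Lambda\ge c_1^{-B}$, the sequence $\pi_0,\dots,\pi_B$ is nonincreasing, and

$$\exp(-\kappa^{B+1}K\pi_{B-1}/4)\le\frac1{4B}. \tag{4}$$

For $i<B$, say that *level $i$ is occupied after stage $j$* if the leaves of $\mathcal S$ whose current $\eta_k$ is at least $\kappa^ju_i$ have mass at least $\kappa^{j+1}\pi_i$. Level $0$ is occupied after stage $0$, when all leaves are empty.

Suppose level $i\le j$ is occupied after stage $j<B$. Call the corresponding set of leaves $A$, and put $w=\kappa^{j+1}$. Condition on the past and on the locations of the next batch. Leaf $k$ has $N_k$ old labels and receives $b_k$ new ones. The updated values $\eta'_k$ are conditionally independent across leaves.

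*Case 1: the leaves of $A$ with $b_k\le N_k$ have mass at least $w\pi_i/2$.* By symmetry, each such leaf has $\eta_k'\ge\eta_k/2\ge wu_i$ with probability at least $1/2$. The expected mass of the leaves where this happens is at least $w\pi_i/4\ge2\kappa w\pi_i$. By (F2) and (4), level $i$ is occupied after stage $j+1$ except with probability $1/(4B)$.

*Case 2: the leaves of $A$ with $b_k>N_k$ have mass at least $w\pi_i/2$.* Since $\sum b_k\le n$, the leaves with $b_k>4np_k/(w\pi_i)$ have mass at most $w\pi_i/4$. So there is a set $A'$ of mass at least $w\pi_i/4$ on which $N_k<b_k\le4np_k/(w\pi_i)$.

For $k\in A'$ and $y>0$, apply (F1) with $t=2b_k\,ywu_{i+1}$:

$$\begin{aligned}P(\eta_k'\ge ywu_{i+1})&\ge\tfrac14\min\big\{1,\tfrac{c_0}4\,b_k^{1-\alpha}(ywu_{i+1})^{-\alpha}\big\}\\&\ge8\kappa\min\Big\{1,(Kp_k)^{1-\alpha}y^{-\alpha}\frac{\pi_{i+1}}{\pi_i}\Big\}.\end{aligned} \tag{5}$$

The second line uses the upper bound on $b_k$, the definition of $u_{i+1}$, and $w\le1$.

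If $i+1<B$, take $y=1$. As $Kp_k\le1$, the leaves with $\eta'_k\ge wu_{i+1}$ have expected mass at least $2\kappa w\pi_{i+1}$. By (F2) and (4), level $i+1$ is occupied after stage $j+1$ except with probability $1/(4B)$.

If $i+1=B$, then $j=B-1$ and $w=\kappa^B$. Take $y=(Kp_k)^{-1/2}$. Since $(Kp_k)^{1-\alpha/2}\ge Kp_k$, (5) gives

$$P\big(p_k\eta_k'^2\ge\kappa^{2B}u_B^2/K\big)\ge8\kappa Kp_k\,\pi_B/\pi_{B-1}.$$

These probabilities sum over $A'$ to at least $2\kappa^{B+1}K\pi_B=4\delta$. By (F4), one of the events occurs with probability at least $2\delta$.

By induction, some level is occupied after stage $B-1$ with probability at least $3/4$. One more step shows that, with probability at least $\frac34\cdot2\delta>\delta$, the final values satisfy

$$\sum_{k\in\mathcal S}p_k\eta_k^2\ge\min\Big\{\kappa^{3B+1}\min_{i<B}\pi_iu_i^2,\ \kappa^{2B}u_B^2/K\Big\}.$$

We have $\pi_0u_0^2=1/4$. By (2),

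$$\pi_iu_i^2=m^{2\theta-1}\Lambda^{\gamma_B}\quad(1\le i<B),\qquad u_B^2/K=(\kappa^{B+1}/2)^{2/\alpha}\,m^{2\theta-1}\Lambda^{\gamma_B}.$$

The minimum is therefore at least $\kappa^{4B+3}\min\{1,m^{2\theta-1}\Lambda^{\gamma_B}\}$, and $\kappa^{4B+3}\ge c_1^B$. ∎

### 8.2 Proof of Theorem 4.2

With $f\equiv1/2$ and $\sigma\equiv1$ we have $L=\sum p_k\eta_k^2$, so for $\alpha<2$ the claim is Lemma 4.1.

For $\alpha=2$, take $c\le1/16$, so that $K\ge16$. If $B\ge2$ then $\gamma_B=0$, and the claim follows from Theorem 4.3, whose proof does not use this theorem.

It remains to treat $\alpha=2$, $B=1$. Keep the same $f$ and $\sigma$, and put $v^2=K/(512m\delta)$ and $t_0=4mv$. Let $\epsilon$ be symmetric, with $|\epsilon|\le t_0$ and $P(|\epsilon|\ge t)=\min\{1,1/(2t_0t)\}$ for $0<t\le t_0$. Then $E\epsilon^2\le1$.

Condition on the design. If at least half the leaves are empty, then $L\ge1/8$. Otherwise at least $K/4$ leaves have between $1$ and $4m$ labels. By (F1), each of these has

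$$P(\eta_k\ge v)\ge\tfrac14\min\{1,1/(8mv^2)\}=16\delta/K.$$

By (F4), with probability at least $2\delta$ we have $L\ge v^2/K=1/(512m\delta)$. ∎

### 8.3 Proof of Theorem 4.3

We first describe a family that is also used in Section 8.7. Take $K$ cells and a function $0\le g\le1$ such that $g^2$ has integral $G/K$ over each cell. Let $V\ge0$ satisfy $EV^\alpha\le4^{-\alpha}$, and put $h=EV$. Draw $\omega_k$ independently and uniformly from $\{1,2\}$, and on cell $k$ let

$$Y=\omega_k\,g(X)\,V .$$

This model lies in $\mathcal P_\alpha$, with $f=\omega_kgh$, $\sigma=\omega_kg/2$ and $\epsilon=2(V-h)$.

Let $M$ count the queries with $V\ne0$. For any algorithm and estimator, averaging over $\omega$,

$$P\big(\|\hat f-f\|^2\ge Gh^2/16\big)\ge\tfrac12P(M\le K/2). \tag{6}$$

To see this, condition on the algorithm's randomness, the observations and the values of $V$. The $\omega_k$ of cells where no query had $V\neq0$ remain independent and uniform. In each such cell, one of the two values of $\omega_k$ gives integrated squared error at least $Gh^2/(4K)$. If $M\le K/2$ there are at least $K/2$ such cells, and with probability at least $1/2$ at least half of them take that value. This proves (6).

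Now let the cells be the leaves and let $g\equiv1$, so that $G=1$ and $\|\hat f-f\|^2=L$.

*The term $K/n$.* Let $a=K/(8n)$. Let $V=a^{-1/\alpha}/4$ with probability $a$, and $V=0$ otherwise. Markov's inequality gives $P(M\le K/2)\ge3/4$, so the probability in (6) is at least $3/8$. Since $h^2=a^{1-2\theta}/16$, we get $Q_\infty(\delta)\ge c(K/n)^{1-2\theta}$.

*The term $\sqrt\Lambda/n$.* Let $a=\min\{1/2,\sqrt\Lambda/(96n)\}$ and $a'=16\delta a/K\le a$. Let $V$ equal $v=a^{-1/\alpha}/8$ with probability $a$, $v'=a'^{-1/\alpha}/8$ with probability $a'$, and $0$ otherwise. We treat the two nonzero outcomes as distinct types. Then $EV^\alpha=2\cdot8^{-\alpha}\le4^{-\alpha}$, and

$$\frac{a^{1-1/\alpha}}8\le h\le\frac{a^{1-1/\alpha}}4,\qquad \frac{v'}h\ge\frac{\sqrt{K\Lambda}}{32a}\ge3n\sqrt K .$$

Let $F$ be the event that some query is of type $v'$. Labels are nonnegative, so on $F$ some leaf has $\hat\beta_k\ge v'/n\ge3h\sqrt K$, while $\tilde\beta_k\le2h$. Hence $L\ge h^2$ on $F$.

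Suppose an algorithm had $P(L\ge h^2/16)\le\delta$ for every $\omega$. Then $P(F)\le\delta$, and (6) gives $P(M\le K/2)\le2\delta$. Let $\tau$ count the queries up to and including the first of type $v'$, or all queries if there is none. Wald's identity gives $P(F)=a'E\tau$. It also shows that the expected number of type $v$ queries among the first $\tau$ is $aE\tau$, so

$$aE\tau\ge\tfrac K2\,P(M>K/2,\ F^c)\ge\tfrac K2(1-3\delta)\ge\tfrac K8 .$$

Thus $P(F)\ge a'K/(8a)=2\delta$, a contradiction. Therefore $Q_\infty(\delta)\ge h^2/16\ge ca^{1-2\theta}$. The larger of the two bounds gives the theorem. ∎

### 8.4 Proof of Proposition 4.4

Take $f\equiv0$, $\sigma\equiv1$, $a=24\delta/n$ and $H=(2a)^{-1/\alpha}$. Let $\epsilon$ be symmetric, with $|\epsilon|=H$ (an outlier) with probability $a$ and $|\epsilon|=1/2$ otherwise. Then $E|\epsilon|^\alpha\le1$.

Stage 1 has no outlier with probability at least $3/4$. Given this, each unbiased sample variance $\hat\sigma_k^2$ lies in $[0,1/2]$ and has mean $1/4$. So $\sum_k\hat\sigma_k^2\ge K/8$ with conditional probability at least $1/3$. In that case

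$$\hat n_k\le n\max_l\hat\sigma_l^2\Big/\sum_l\hat\sigma_l^2\le4m,$$

and every leaf ends with at most $5m$ labels.

Stage 2 has exactly one outlier with probability at least $12\delta(1-12\delta)\ge9\delta$. With probability at least $1/2$, its sign makes the sum in its leaf at least $H$ in absolute value. So with probability at least $\frac34\cdot\frac13\cdot9\delta\cdot\frac12>\delta$,

$$L\ge\frac{H^2}{25Km^2}\ge c\,m^{2\theta-1}\Lambda .\qquad∎$$

### 8.5 Proof of Theorem 5.1

Write $q^*=\max_kq_k\ge1/K$ and $\pi_B=\delta/K\le\pi_{B-1}$, and note that $\ell>3$. The numbers $N_{k,j}$ are deterministic, and we define them for all $k$ and $j\le B$. They are nondecreasing in $j$ and satisfy

$$N_{k,j}\ge\ell,\qquad 2^{-j-1}nq_k/\pi_{j-1}\le N_{k,j}\le nq_k/\pi_{j-1}.$$

Define thresholds

$$z_j=400\cdot2^j\,m^{1/\alpha-1}\pi_{j-1}\pi_j^{-1/\alpha},\qquad t_{k,j}=N_{k,j}z_j .$$

Using $nq_k\ge m/2$, we obtain

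$$nq_k\,t_{k,j}^{-\alpha}\le\pi_j/100,\qquad N_{k,j}\,t_{k,j}^{-\alpha}\le1/100. \tag{7}$$

For a label in leaf $k$ call $\xi=Y-\tilde\beta_k$ its residual. Given the past, it has mean zero and satisfies $|\xi|\le2+|\epsilon|$. By (1) and $\min(4,t^2)\le4t^{2-\alpha}$,

$$E\min(\xi^2,t^2)\le10t^{2-\alpha},\qquad P(|\xi|>t)\le10t^{-\alpha},\qquad \big|E[\xi\mathbf 1(|\xi|\le t)]\big|\le Ct^{1-\alpha}. \tag{8}$$

Say that leaf $k$ *retires at $j$* if $k\in A_j\setminus A_{j+1}$, where $A_{B+1}=\emptyset$.

**Step 1: leaves retiring at $j<B$ have $Z_{k,j}\le z_j$.** Let $W_j$ be the sum of $q_k\min(\xi^2/t_{k,j}^2,1)$ over all labels from stages $1,\dots,j$, where $k$ is the leaf of the label. There are at most $n$ terms. Each lies in $[0,q^*]$ and, by (7) and (8), has conditional mean at most $\pi_j/(10n)$. By (F3), except with probability $e^{-\ell}$,

$$W_j\le\pi_j/5+q^*\ell\le\pi_j.$$

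If $k\in A_j$ has $Z_{k,j}>z_j$, its residuals satisfy $\sum\xi^2>t_{k,j}^2$, so it contributes at least $q_k$ to $W_j$. These leaves therefore form an initial segment of weight at most $\pi_j$, and all of them are kept.

**Step 2: in a leaf retiring at $j$, every residual has $|\xi|\le3t_{k,j}$.** First let $j<B$. By Step 1, any two residuals in the leaf differ by at most $\sqrt2\,t_{k,j}$. By (7) and (8), the probability that all Stage 1 residuals in a given leaf $k$ exceed $t_{k,j}$ in absolute value is at most $10^{-\ell}$. The claim follows except with probability $Ke^{-\ell}$.

For $j=B$, each of the at most $n$ labels has $|\xi|>t_{k,B}$ with conditional probability at most $\pi_B/(10nq_k)\le\delta/(5n)$. The claim follows except with probability $\delta/5$.

**Step 3: bounding the truncated sums.** Let $b_{k,i}$ be the number of labels drawn in leaf $k$ during stage $i$. For $i\le j$, let $T_{k,i,j}$ be the sum of $\xi\mathbf 1(|\xi|\le3t_{k,j})$ over these labels. Given the earlier stages, these sums are independent across $k$, and each has $b_{k,i}\le N_{k,j}$ independent terms. Writing $t=t_{k,j}$, (7) and (8) give

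$$E[T_{k,i,j}^2\mid\text{past}]\le30b_{k,i}t^{2-\alpha}+Cb_{k,i}^2t^{2-2\alpha}\le Cb_{k,i}t^{2-\alpha}. \tag{9}$$

The conditional mean of $T_{k,i,j}$ is at most $Ct$ in absolute value, its conditional variance is at most $t^2$, and its terms are bounded by $3t$. Bernstein's inequality gives, for a constant $C_2=C_2(\alpha)$,

$$P(|T_{k,i,j}|>C_2\ell t)\le e^{-\ell}. \tag{10}$$

By Step 2, $p_k\le2q_k$ and Cauchy–Schwarz, the leaves retiring at $j$ contribute at most $2jz_j^2U_j$ to $L$, where

$$U_j=\sum_{i\le j}\sum_kq_k\,T_{k,i,j}^2/t_{k,j}^2 .$$

Order the terms of $U_j$ by stage and then by leaf. By (7), (9) and $\sum b_{k,i}\le n$, their conditional means surely sum to at most $C\pi_j$.

For $j<B$, cap each term at $C_2^2\ell^2q^*$. By (10), the caps change nothing except with probability $jKe^{-\ell}$. By (F3), the capped sum is at most $2C\pi_j+C_2^2\ell^3q^*\le C'\pi_j$ except with probability $e^{-\ell}$.

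For $j=B$, Markov's inequality gives $U_B\le5C\pi_B/\delta=5C/K$ except with probability $\delta/5$.

The total failure probability is at most $2\delta/5+4B^2Ke^{-\ell}<\delta$. Outside these events,

$$L\le C\sum_{j<B}jz_j^2\pi_j+CBz_B^2/K .$$

Substituting the definition of $z_j$ and using $j4^j\le8^j$ gives (3). ∎

### 8.6 Proof of Corollary 5.2

The lower bound is Theorem 4.2. For the upper bound, querying nothing gives $L\le1$. Alternatively, run Algorithm A with $\pi_j=2^{-j}\Lambda^{-s_j/2}$. If $c\le1/2$ then $\pi_{B-1}\ge2^{-B}\Lambda^{-1/2}\ge\ell^3/K$, so Theorem 5.1 applies. By (2), the bracket in (3) is at most $C^B\Lambda^{\gamma_B}$. ∎

### 8.7 Proof of Theorem 6.1

(a) A box of diameter $D$ has volume at most $D^d$. On it, $f$ has variance $D^2/(48d^2)$ and oscillation at most $D/2$. Define $h>0$ and the real number $K=h^{-d}$ by

$$h^2=c_1^B(K/n)^{1-2\theta}K^{2\theta\gamma_B}.$$

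Solving for $h$ shows that $c_1^Bn^{-r_B}\le h^2\le n^{-r_1}$. Take $\delta=1/4$. For large $n$, uniformly over $B\le\sqrt{\log n}$, we have $h^2\le c_1^B$ and $\sqrt\Lambda\le4\sqrt K\le c_1^BK$.

Let $\mathcal S$ be the set of leaves of positive mass and diameter at most $h$. If $\mathcal S$ has mass below $1/2$, then $\|\tilde f-f\|^2\ge h^2/(96d^2)$ and we are done.

Otherwise Lemma 4.1 applies. Since $\Lambda\ge K^{2\theta}$, it gives $\sum_{\mathcal S}p_k\eta_k^2\ge h^2$ with probability greater than $1/4$. Every $k\in\mathcal S$ satisfies $\eta_k\le|\hat\beta_k-\tilde\beta_k|+h/2$. This includes empty leaves, because $\tilde\beta_k\ge1/2$. The triangle inequality now gives $\sqrt L\ge h/2$.

(b) Let $J=\lfloor n^{r_\infty/2}\rfloor$, and divide $[0,1]^d$ into $K=J^d$ equal cubes. In the family of Section 8.3, let $g(x)$ be $2J$ times the distance from $x$ to the boundary of its cube, so that $G>0$ depends only on $d$. Use the first choice of $V$, with $a=K/(8n)$ and $h=a^{1-1/\alpha}/4$.

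The Lipschitz constant of $f$ is at most $4Jh=Ja^{1-1/\alpha}\le1$, and $h^2\ge cn^{-r_\infty}$. By (6), the loss is at least $Gh^2/16$ with probability at least $3/8$ for some $\omega$. ∎

### 8.8 Proof of Theorem 6.2

We use three facts about a Mondrian Tree with lifetime $\lambda$ [13, Propositions 1 and 2, Corollary 1]:

- $EK=(1+\lambda)^d$.
- The leaf containing a given point has expected squared diameter at most $4d/\lambda^2$.
- The side lengths of that leaf are independent, and each is stochastically dominated by $\lambda^{-1}$ times a sum of two independent standard exponentials.

The second fact gives $\|\tilde f-f\|^2=O_P(\lambda^{-2})$. The third fact and the density bound give $E\sum_kp_k^2=O(\lambda^{-d})$ and $E\sum_kp_k^4=O(\lambda^{-3d})$. Since $1/K\le\sum_kp_k^2$, both $K/\lambda^d$ and $\lambda^d/K$ are $O_P(1)$, and $\max_kq_k=O_P(K^{-3/4})$.

In both parts, $\lambda^d$ is a power of $n$ with exponent in $(0,1)$, and $\pi_{B-1}$ is at least a constant times $K^{-1/2}$. So for each fixed $\delta$, the two inequalities assumed in Theorem 5.1 hold with probability tending to one. We apply that theorem conditionally on the tree.

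(a) By (2), the bracket in (3) is at most $C^B\delta^{-2/\alpha}K^{2\theta\gamma_B}$. Hence

$$L=O_P\big(n^{-(1-2\theta)}\lambda^{d(1-2\theta+2\theta\gamma_B)}\big)=O_P(\lambda^{-2})=O_P(n^{-r_B}).$$

(b) The choice of $B$ gives $1\le\rho^B\log_2K<1/\rho$. It follows that

$$\pi_1\ge2^{-1/\rho^2},\qquad \pi_j\le2^{-2^j}\ \ (j\ge1),\qquad \pi_{j-1}=\pi_j^\rho\ \ (j\ge2),\qquad K\ge2^{2^B}.$$

In particular $\pi_j\le\pi_{j-1}/2$, so the schedule is admissible. The bracket in (3) equals

$$8\pi_1^{-2\theta}+\sum_{j=2}^{B-1}8^j\pi_j^{2(\rho-\theta)}+8^BK^{-2(\rho-\theta)}\delta^{-2/\alpha},$$

which is at most

$$8\cdot2^{1/\rho^2}+\delta^{-2/\alpha}\sum_{j\ge2}8^j2^{-2^{j+1}(\rho-\theta)}.$$

This bound is finite and does not depend on $n$. Hence $L=O_P\big((\lambda^d/n)^{1-2\theta}\big)=O_P(n^{-r_\infty})$. ∎

### 8.9 Proof of Corollary 6.3

Note that $1/\theta=2\alpha/(2-\alpha)$. The algorithm of Theorem 6.2(b) uses at most $\log\log_2n/\log(1/\rho)$ stages. Taking $\rho$ close enough to $\theta$ proves sufficiency.

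For necessity, suppose $B\le(1-\varepsilon)\log\log n/\log(1/\theta)$. Then

$$r_\infty-r_B\ge c\gamma_B\ge c\theta^B\ge c(\log n)^{\varepsilon-1}.$$

By Theorem 6.1(a), with probability greater than $1/4$,

$$n^{r_\infty}\|\hat f-f\|^2\ge\exp\big(c(\log n)^\varepsilon-C\log\log n\big),$$

and the right side tends to infinity. ∎
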